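# Constrained Bayesian Optimization with Balanced Improvements: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li (AAAI 2024) introduced expected improvement with constraint and balance (EICB) for optimization under unknown constraints. Their main theorem states that, almost surely, the acquisition function vanishes uniformly and the best feasible observation converges to the constrained optimum. We give a short and complete proof in two parts. First, one telescoping sum shows that the acquisition function vanishes and that no feasible point of a fixed countable set beats the limiting best value. Second, regression on a single Gaussian variable shows that these points are dense in the feasible region. The proof uses no martingale convergence, no limiting posterior and no density of the evaluated solutions. The no-empty-ball assumption of the original theorem is not needed.

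## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a compact box, and let $f$ and $\vec g=(g_1,\dots,g_m)^\top$ be unknown functions on $\Omega$ that are costly to evaluate. Constrained Bayesian optimization (CBO) uses Gaussian process (GP) models of these functions to solve

$$
\text{minimize } f(\mathbf x)\quad\text{subject to}\quad \vec g(\mathbf x)\le 0. \tag{1}
$$

We write $\chi=\{\mathbf x\in\Omega:\vec g(\mathbf x)\le0\}$ for the feasible region and $f^*_\chi=\min_\chi f$ for the optimum. An evaluation outside $\chi$ returns no objective value.

For this problem, Wang and Li [1] multiply the expected improvement (EI) [2] by an inflated probability of feasibility (POF). Their Theorem 1 states that the resulting criterion, EICB, is consistent. The argument they sketch is demanding for two reasons.

- First, it recasts EICB as a stepwise uncertainty reduction design with a moving constraint threshold, and then imports the supermartingale theory of such designs [3, 4].
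- Second, it reaches the optimum by showing that the evaluated solutions are dense in $\chi$. This requires control of the limiting POF and posterior variance, together with the no-empty-ball (NEB) property [5].

This paper avoids both steps. Its contributions are the following.

- We obtain both conclusions of the theorem from one inequality: the expected improvement available at any fixed point is at most a constant times the expected progress of the next evaluation. Total progress has finite expectation, so the available improvement tends to zero.
- We pass from fixed points to the random optimum with a short lemma about the constraint processes. The lemma is proved in full and does not involve the algorithm.
- We remove the NEB assumption, so the theorem also covers very smooth models such as the squared exponential kernel.

## 2 Related Works

### 2.1 Consistency of EI-Based Methods

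Vazquez and Bect [5] proved that unconstrained EI is consistent under the NEB property. This property says that the posterior variance at a point can tend to zero only if the point lies in the closure of the design. Bect et al. [3] removed the assumption for unconstrained EI, using supermartingales and the convergence of conditional Gaussian measures. Bachoc et al. [4] proved convergence of an EI method whose evaluations may fail. These three papers underlie the argument in [1], which is the only earlier proof for EICB that we know of. Astudillo and Frazier [6] showed, for function networks, that an EI method can be consistent without sampling densely.

### 2.2 Sums of Improvements

The idea that a greedy method has only a finite amount of progress to make is well established. It underlies the supermartingale argument of [3], and our proof that EICB vanishes is a bare version of that mechanism. Bull [7] used it pathwise to obtain rates in a reproducing kernel Hilbert space (RKHS). Wüthrich et al. [8], inspired by adaptive submodularity [9], bounded the Bayesian regret of unconstrained EI through its expected one-step progress.

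H. Wang et al. [10] extended Bull's analysis to EI with constraints. They assume that the constraint lies in the RKHS, which bounds the POF at the optimum from below. Sample paths of a non-degenerate GP almost surely lie outside its RKHS, so their results do not cover the present setting.

### 2.3 Boundaries of Gaussian Feasible Regions

Ylvisaker [11] showed that a continuous GP with positive variance almost surely has no tangency to a fixed level. Pitt and Tran [12] studied the absolute continuity of the joint law of several Gaussian suprema. Lemma 1 below is a version of this classical phenomenon for several constraints. Its proof uses the standard device of splitting off one Gaussian coordinate.

## 3 Preliminaries of CBO

### 3.1 Surrogate Model

We use the Bayesian framework of [3, 4], which is adopted in [1, Section A] and gives "almost surely" its meaning there. The functions $f,g_1,\dots,g_m$ are independent GPs with continuous sample paths, and the algorithm uses these fixed priors. Evaluations are noise-free. An evaluation at $\mathbf x$ reveals $\vec g(\mathbf x)$, and it reveals $f(\mathbf x)$ if $\mathbf x\in\chi$. Nothing below changes if $f(\mathbf x)$ is always revealed.

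The first solution $\mathbf x^1$ is fixed and feasible. Throughout, $\mathbb P$ and $\mathbb E$ are conditional on the first observation, whose value is arbitrary subject to $\vec g(\mathbf x^1)\le0$. Under $\mathbb P$, the processes are still independent continuous GPs. Averaging over the first observation gives the same almost sure conclusions conditionally on the event $\mathbf x^1\in\chi$.

A GP is *non-degenerate* if its posterior variance vanishes only at evaluated solutions. In that case its variance under $\mathbb P$ is positive on $\Omega\setminus\{\mathbf x^1\}$.

Let $\mathcal F_N$ be generated by the first $N$ evaluations, and let $\mathbb P_N$ and $\mathbb E_N$ denote conditioning on $\mathcal F_N$. Each $\mathbf x^{N+1}$ is $\mathcal F_N$-measurable. We use two standard facts about the model.

- **(F1)** A GP with continuous paths on a compact metric space has continuous mean and covariance functions, and its supremum norm is integrable. See [3, Remark 2.4] and [13, Theorem 2.9].
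- **(F2)** The GP regression formulas remain valid for sequentially chosen points [3, Proposition 2.6]. Thus, given $\mathcal F_N$, the processes $f,g_1,\dots,g_m$ are independent GPs, each conditioned on its own observed values.

To obtain this form of (F2), regard the processes as one GP with block-diagonal covariance on $m+1$ disjoint copies of $\Omega$. An evaluation reads the constraints first. It then reads $f$ at the new point if that point is feasible, and at $\mathbf x^1$ otherwise.

### 3.2 Infill Criterion

With $t^+=\max\{t,0\}$, define the best feasible observation and the feasible improvement by

$$
f_N^*=\min\{f(\mathbf x^j):j\le N,\ \mathbf x^j\in\chi\},\qquad
I_N(\mathbf x)=\big(f_N^*-f(\mathbf x)\big)^+\,\mathbf 1\{\mathbf x\in\chi\}.
$$

By (F2), the usual closed forms for EI and for the $i$-th factor of the POF are

$$
\mathrm{EI}_N(\mathbf x)=\mathbb E_N\big[(f_N^*-f(\mathbf x))^+\big],\qquad
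p_N^i(\mathbf x)=\mathbb P_N\big[g_i(\mathbf x)\le0\big].
$$

EI with constraints (EIC) [14, 15] is their product. Conditional independence gives

$$
\mathrm{EIC}_N(\mathbf x)=\mathrm{EI}_N(\mathbf x)\prod_{i=1}^m p_N^i(\mathbf x)=\mathbb E_N\big[I_N(\mathbf x)\big]. \tag{2}
$$

These are integrals against the posterior law. Hence (2) holds for all $\mathbf x$ simultaneously, and also at the $\mathcal F_N$-measurable point $\mathbf x^{N+1}$.

## 4 Proposed Analysis

### 4.1 The Convergence Theorem

Wang and Li replace the POF in (2) by a dynamic version, DPOF, which is built from exploration functions.

**Definition 1 (Exploration function).** Fix a constant $\bar\rho>0$. An exploration function is a map $\rho_N^i:\Omega\to[0,\bar\rho]$ that depends measurably on the point and on the first $N$ evaluations.

The definition in [1] also requires $\rho_N^i$ to be smooth and to vanish where the posterior variance of $g_i$ does. We need neither condition. The acquisition function is

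$$
\mathrm{EICB}_N=\mathrm{EI}_N\cdot\mathrm{DPOF}_N,\qquad
\mathrm{DPOF}_N=\prod_{i=1}^m\min\big\{1,\,(1+\rho_N^i)\,p_N^i\big\}. \tag{3}
$$

**Theorem 1.** *In the model of Section 3.1, suppose that the constraint GPs are non-degenerate. Let $\mathbf x^1\in\chi$ be fixed, and let*

$$
\mathbf x^{N+1}\in\arg\max_{\mathbf x\in\Omega}\mathrm{EICB}_N(\mathbf x),\qquad N\ge1. \tag{4}
$$

*With probability one, both of the following hold as $N\to\infty$:*

1. $\sup_{\mathbf x\in\Omega}\mathrm{EICB}_N(\mathbf x)\to0$;
2. $f_N^*\to f_\chi^*$.

The proof is in Section A. The statement contains [1, Theorem 1], which additionally assumes the NEB property and non-degeneracy of the objective GP. Any number of constraints is allowed, and the optimum may lie on the boundary of $\chi$.

### 4.2 Comparison with the Original Proof

| Task | Argument in [1] | Argument in Section A |
|---|---|---|
| Exploration term | Moving threshold and reformulation as uncertainty reduction | $\mathrm{EIC}\le\mathrm{EICB}\le(1+\bar\rho)^m\,\mathrm{EIC}$ |
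| Statement 1 | A supermartingale, with convergence arguments taken from [3, 4] | A telescoping sum |
| Statement 2 | Limiting POF from [4], vanishing posterior variance, NEB, and density of the design | The same sum, and Lemma 1 |

The main saving is in the second statement. Once the acquisition function is known to be small, the original argument asks what this implies about the posterior. We take unconditional expectations in (2) instead. This removes the posterior and leaves $\mathbb E[I_N(\mathbf x)]$, which compares the best observation directly with the true value $f(\mathbf x)$.

## 5 Concluding Remarks

EICB is consistent because it maximizes the expected feasible improvement up to a constant factor. Beyond the identity (2) and the integrability of $\|f\|_\infty$, the Gaussian assumption serves only to ensure that a fixed countable set is dense in the random feasible region. Section B records two extensions and the limits of the result.

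# Technical Appendices

## Section A. Convergence of EICB

Continuity alone does not let a fixed countable set approximate a random feasible region. For example, if $U$ is uniform on $[0,1]$, the constraint $x|x-U|\le0$ on $[0,1]$ has the isolated feasible point $U$. The following lemma rules this out for GPs.

**Lemma 1.** *Let $S\subseteq\Omega$ be a deterministic set on which every $g_i$ has positive variance. Let $Q$ be a deterministic countable dense subset of $S$. Then, almost surely, $Q\cap\chi$ is dense in $S\cap\chi$.*

*Proof.* Let $k_i$ be the covariance function of $g_i$ under $\mathbb P$. Consider the balls $B=\{\mathbf x\in S:\|\mathbf x-\mathbf q\|<r\}$, with $\mathbf q\in Q$ and rational $r>0$, on which every $k_i(\cdot,\mathbf q)$ is positive. The $k_i$ are continuous and $k_i(\mathbf x,\mathbf x)>0$ on $S$, so each point of $S$ lies in such balls of arbitrarily small radius. There are countably many of them. It therefore suffices to show, for each one, that the event "$B$ meets $\chi$ but not $Q\cap\chi$" has probability zero.

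Define

$$
Y=\inf_{\mathbf x\in B}\ \max_{1\le i\le m}\frac{g_i(\mathbf x)}{k_i(\mathbf x,\mathbf q)}\in[-\infty,\infty).
$$

By continuity, the infimum may equally be taken over $B\cap Q$. If $B$ meets $\chi$, then $Y\le0$. If $B$ misses $Q\cap\chi$, then $Y\ge0$. So it suffices to show that $\mathbb P[Y=0]=0$.

Put $s=\sum_j k_j(\mathbf q,\mathbf q)>0$ and $\xi=s^{-1}\sum_j g_j(\mathbf q)$. Since the $g_j$ are independent,

$$
\operatorname{Cov}\Big(\frac{g_i(\mathbf x)}{k_i(\mathbf x,\mathbf q)},\,\xi\Big)=\frac1s=\operatorname{Var}(\xi)
\qquad\text{for all } i \text{ and all } \mathbf x\in B.
$$

Thus the variables $g_i(\mathbf x)/k_i(\mathbf x,\mathbf q)-\xi$, for $i\le m$ and $\mathbf x\in B\cap Q$, are uncorrelated with $\xi$. By joint Gaussianity, this countable family is independent of $\xi$. The variable $Y-\xi$ is a measurable function of the family, so it too is independent of $\xi$. Since $\xi$ has no atoms,

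$$
\mathbb P[Y=0]=\mathbb P\big[\xi=-(Y-\xi)\big]=0. \qquad\square
$$

*Proof of Theorem 1.* Write $C=(1+\bar\rho)^m$. By (4), the supremum in the first statement equals $a_N=\mathrm{EICB}_N(\mathbf x^{N+1})$.

**Step 1. The next evaluation controls the improvement at every point.** For $p\in[0,1]$ and $\rho\in[0,\bar\rho]$, we have $p\le\min\{1,(1+\rho)p\}\le(1+\bar\rho)p$. Hence $\mathrm{EIC}_N\le\mathrm{EICB}_N\le C\,\mathrm{EIC}_N$. Also, $I_N(\mathbf x^{N+1})=f_N^*-f_{N+1}^*$, whether or not $\mathbf x^{N+1}$ is feasible. By (2), every fixed $\mathbf x\in\Omega$ therefore satisfies

$$
\mathbb E_N\big[I_N(\mathbf x)\big]\le a_N\le C\,\mathrm{EIC}_N(\mathbf x^{N+1})=C\,\mathbb E_N\big[f_N^*-f_{N+1}^*\big]. \tag{A.1}
$$

**Step 2. The improvements are summable.** Take expectations in (A.1) and sum over $N$. All terms are nonnegative and the right-hand side telescopes, so (F1) gives

$$
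\mathbb E\sum_{N\ge1}I_N(\mathbf x)\ \le\ \mathbb E\sum_{N\ge1}a_N\ \le\ 2C\,\mathbb E\|f\|_\infty\ <\ \infty. \tag{A.2}
$$

Both series therefore converge almost surely. In particular $a_N\to0$ almost surely, which is the first statement. Likewise, $I_N(\mathbf x)\to0$ almost surely for each fixed $\mathbf x$.

**Step 3. No feasible point beats the limit.** The sequence $f_N^*$ decreases to a limit $f_\infty^*\ge f_\chi^*$. Fix a countable dense subset $Q$ of $S=\Omega\setminus\{\mathbf x^1\}$. By Step 2, almost surely,

$$
\big(f_\infty^*-f(\mathbf q)\big)^+\,\mathbf 1\{\mathbf q\in\chi\}=\lim_{N\to\infty}I_N(\mathbf q)=0\qquad\text{for all }\mathbf q\in Q.
$$

That is, $f\ge f_\infty^*$ on $Q\cap\chi$. Lemma 1 applies to $S$ by non-degeneracy, so continuity of $f$ extends this inequality to $S\cap\chi$ almost surely. It also holds at $\mathbf x^1$, since $f(\mathbf x^1)=f_1^*$. Hence $f_\chi^*\ge f_\infty^*$, which proves the second statement. $\square$

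## Section B. Further Discussions

### B.1 Extensions

Neither remark is needed for Theorem 1.

**Remark 1 (Inexact maximization).** Suppose that (4) is weakened to $\mathrm{EICB}_N(\mathbf x^{N+1})\ge\eta\sup_\Omega\mathrm{EICB}_N$ for a constant $\eta\in(0,1]$. Put $a_N=\mathrm{EICB}_N(\mathbf x^{N+1})/\eta$, which bounds the supremum. Then (A.1) holds with $C/\eta$ in place of $C$, and both conclusions follow as before.

**Remark 2 (Degenerate GPs).** Non-degeneracy can also be dropped. For $J\subseteq\{1,\dots,m\}$, let $S_J$ consist of the points where $g_i$ has positive variance for $i\in J$, and has zero variance and nonpositive mean for $i\notin J$. By continuity and separability, each $g_i$ almost surely equals its mean throughout the set where its variance is zero. Hence, almost surely,

$$
\chi=\bigcup_J\{\mathbf x\in S_J: g_i(\mathbf x)\le0\text{ for all } i\in J\}.
$$

Choose a countable dense set $Q_J\subseteq S_J$, and apply Lemma 1 to $S_J$ with the constraints indexed by $J$. The case $J=\emptyset$ needs no lemma. For $Q=\bigcup_JQ_J$, the set $Q\cap\chi$ is then almost surely dense in $\chi$, which is all that Step 3 requires.

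### B.2 Limitations

Like [1, Theorem 1], the result concerns fully observable constraint values and functions drawn from the prior used by the algorithm. Identity (2) requires the exact posterior. The proof therefore does not cover re-estimated hyperparameters, or the expectation propagation approximation that [1] uses for hidden constraint values. It also does not compare the convergence speeds of EICB and EIC.
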